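# On the Computational Power of Fading Memory Filters with Spike Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Liquid state machines approximate every time invariant fading memory filter that maps spike trains to analog functions of time. We ask what a deterministic, time invariant fading memory filter can do if its output must also consist of spike trains. All trains are assumed to have a positive refractory period. We prove that each input line of such a filter contributes a fixed whole number of output spikes per input spike. We then determine how many spike trains these filters can transmit without loss. For $n\ge2$, one axon with refractory period $\Gamma$ can carry $n$ arbitrary trains with refractory period $\Delta$ if and only if $(2n-1)\Gamma<\Delta$. Unless $\Delta/\Gamma$ is an odd integer, the capacity of $m$ such axons is exactly $m$ times the integer nearest to $\Delta/(2\Gamma)$. The optimal codes are explicit and can be decoded with bounded latency. If sender and receiver share a clock of sufficiently long period, the threshold for $n$ becomes $m\Delta/\Gamma$.

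## 1 Introduction

Neurons receive spike trains, and they emit spike trains. The theory of real-time computing developed by Maass and Markram [1] accounts for the first of these facts. It carries the notion of fading memory [2] over to spike input and proves a universal approximation theorem for the resulting filters. The outputs of these filters are analog. To fit a neural circuit into the framework, [1] replaces the emitted spikes by the potentials that they cause, and appeals to averaging over circuits or trials to make these potentials depend continuously on the input.

In this article we ask what remains if one does not average. Which maps from spike trains to spike trains have fading memory? How many axons does such a map need in order to pass on everything that a subsequent computation might require?

We first recall the setting of [1]. Let $U_\Delta$ be the class of sets $w\subseteq\mathbb R$ whose points have mutual distances at least $\Delta>0$. An input on $n$ lines is an element $u=\langle u_1,\dots,u_n\rangle$ of
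$$X=U_{\Delta_1}\times\dots\times U_{\Delta_n}.$$
We write $u^t$ for the result of subtracting $t$ from all spike times. The *history* of $u$ is the array whose entry $(i,k)$ is the $k$-th largest point of $u_i\cap(-\infty,0]$, or $-\infty$ if there is no such point.

A filter $G:X\to\mathbb R^{\mathbb R}$ is *time invariant* if $(Gu)(t)=(Gu^t)(0)$ for all $u,t$. Such a filter has *fading memory on spike trains* if $(Gu)(0)$ is a continuous function of the history, with entrywise convergence in $[-\infty,0]$.

Theorem 4.1 of [1] concerns $X=U_\Delta^n$. Let $\mathcal B$ be a class of these filters whose values at time 0 separate all histories. Let $\mathcal F$ be a class of readout functions that uniformly approximates every continuous function on a compact subset of any $\mathbb R^k$. The theorem says that every time invariant filter with fading memory on spike trains is a uniform limit of *liquid state machines* (LSMs)
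$$(Mu)(t)=f\big((B_1u)(t),\dots,(B_ku)(t)\big),\qquad B_l\in\mathcal B,\ f\in\mathcal F.$$

By a *spike filter* we mean any map $F:X\to U_\Gamma$. It is time invariant if $F(u^t)=(Fu)^t$. A *response kernel* is a continuous function $h$ with compact support that vanishes on $(-\infty,0]$. The corresponding postsynaptic potential is
$$(F^hu)(t)=\sum_{s\in Fu}h(t-s).\tag{1}$$
We say that a time invariant spike filter has *fading memory* if $F^h$ has fading memory on spike trains for every response kernel $h$. No neuron model is assumed.

We show in section 2 that this requirement forces a conservation law. There are integers $d_i\ge0$ such that $|Fu|=\sum_id_i|u_i|$ for every finite input. The law already holds if, for one short kernel, some fading memory filter approximates $F^h$ better than a constant does.

In section 3 we turn to lossless transmission. A train in $U_\Delta$ has up to $1/\Delta$ free parameters per unit of time, so one might expect an axon with refractory period $\Gamma$ to carry about $\Delta/\Gamma$ such trains. The true number is about half of this. One line can be sent with single spikes, every other line needs doublets, and any positive spare capacity makes this possible. If the input lines have the same refractory period, and $\Delta/\Gamma$ is not an odd integer, nothing is gained by coding jointly across several axons. Section 4 shows that the factor two is caused by time invariance.

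The discontinuity of particular neuron models is well known. Moser and Lunglmayr [3] prove quasi-isometry bounds for leaky integrate-and-fire neurons, with an additive error due to the threshold. Hundrieser, Tuchel, Kong and Schmidt-Hieber [4] show that spiking networks represent large classes of causal maps between spike trains, which need not be continuous. Cecconi, Bin, Marconi and Sepulchre [5] study event operators in which the delay of an output event is a fading memory functional of past input intervals. In our setting a correspondence between input and output events is a conclusion rather than part of the model. The principle behind it is the constancy of winding numbers, as in Schwartzman's theory of asymptotic cycles [6].

Concerning transmission, Ramaswamy and Banerjee [7] store the recent past of a whole ensemble of trains in the interspike intervals of one neuron, without requiring continuity. The idea that bursts and single spikes carry separate messages is taken from neuroscience [8,9]. Our way of making room for doublets is a leaky version of the classical passage from point particles to hard rods [10].

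The closest mathematical relative is the theorem of Gutman and Tsukamoto [11] that minimal systems of mean dimension below $N/2$ embed in the shift on $([0,1]^N)^{\mathbb Z}$. The constant $1/2$ is optimal there [12]. Those results do not apply here, since our systems are flows with fixed points, the target consists of spike trains, and the embedding has to be causal. To our knowledge neither the conservation law nor the capacity question has been considered before.

## 2 Spike Filters with Fading Memory Conserve Spikes

Call a response kernel $h$ *short* if it is nonnegative, vanishes outside $(0,\Gamma)$, and has maximum 1. For such a kernel $0\le F^h\le1$, so the constant $1/2$ approximates $F^h$ with error at most $1/2$. Any smaller error has the following consequences.

**Theorem 2.1** *Let $F:X\to U_\Gamma$ be a time invariant spike filter. Assume that there are a short kernel $h$ and a time invariant filter $G$ with fading memory on spike trains such that*
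$$\sup_{u,t}|(F^hu)(t)-(Gu)(t)|<\tfrac12 .$$
*(This holds in particular if $F$ has fading memory.) Then there are integers $d_1,\dots,d_n\ge0$, called the gains of $F$, and constants $C,R$ such that:*

*(a) $|Fu|=\sum_id_i|u_i|$ for every input $u$ with finitely many spikes;*

*(b) $\big|\,|Fu\cap I|-\sum_id_i|u_i\cap I|\,\big|\le C$ for every $u\in X$ and every compact interval $I$;*

*(c) every spike of $Fu$ lies within distance $R$ of a spike of some $u_i$ with $d_i>0$.*

*The gains satisfy*
$$\sum_{i=1}^n\frac{d_i}{\Delta_i}\le\frac1\Gamma.\tag{2}$$
*Conversely, any nonnegative integers that satisfy (2) are the gains of some time invariant spike filter with fading memory.*

**Remark 2.2** Consider a deterministic time invariant neuron that ignores an isolated spike on each line but fires for some input, such as a coincidence detector. Or consider one for which an additional input spike can lower the total number of output spikes. In both cases no LSM, of whatever size, approximates $F^h$ for a short kernel $h$ with a smaller uniform error than the constant $1/2$.

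**Proof of Theorem 2.1:** We give $U_\Delta$ the *local topology*, in which $w^{(r)}\to w$ means that $\sum_{s\in w^{(r)}}f(s)\to\sum_{s\in w}f(s)$ for all continuous $f$ with compact support. Equivalently, in each compact interval whose endpoints are not in $w$, the trains $w^{(r)}$ eventually have as many spikes as $w$, and these converge in order to the spikes of $w$. It is standard that this space is compact and metrizable, and that shifts act continuously on it. The following lemma is proved in the Appendix.

**Lemma 2.3** *A time invariant spike filter has fading memory if and only if it is continuous in the local topologies and causal. Here causal means that $u\cap(-\infty,t)$ determines $Fu\cap(-\infty,t)$ for every $t$.*

Two trains are *$\delta$-close* if some bijection between them moves no spike by more than $\delta$. Two inputs are $\delta$-close if this holds on each line. Fix a metric $\rho$ for $X$. By compactness, $\rho(u,v)$ is uniformly small if $u$ and $v$ agree on a long interval centered at 0, and also if they are $\delta$-close for small $\delta$.

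We begin by smoothing $G$, whose output may jump at input spikes. For $b>0$ set
$$g(u)=\frac1b\int_{-b}^0(Gu)(t)\,dt .$$
The integrand is bounded, and it is continuous outside the spike times of $u$. If $u^{(r)}\to u$ and $t$ is not a spike time of $u$, the histories of $(u^{(r)})^t$ converge to that of $u^t$. Hence $g$ is continuous on $X$ by dominated convergence.

The functions $F^hu$ have a common modulus of continuity. For small $b$ we therefore still have $\sup_u|g(u)-(F^hu)(0)|<1/2$. Since $g$ is uniformly continuous, there is $\varepsilon>0$ such that
$$\rho(u,v)<\varepsilon\ \Longrightarrow\ |(F^hu)(0)-(F^hv)(0)|<1 .$$

Fix $a$ with $h(a)=1$. Choose $R$ and $\delta>0$ so that $\rho(u^{t+a},v^{t+a})<\varepsilon$ whenever $u,v$ agree on $[t-R,t+R]$ or are $\delta$-close. Suppose that one of these two conditions holds and that $t\in Fu$. Then $(F^hu)(t+a)=1$, and so $(F^hv)(t+a)>0$. Thus some $t'\in Fv$ satisfies $t'<t+a<t'+\Gamma$. We call $t'$ the *partner* of $t$ in $Fv$. We have $|t-t'|<\Gamma$. Different spikes have different partners, because an open interval of length $\Gamma$ contains at most one point of $Fu+a$.

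The output for the empty input is a discrete set that is invariant under all shifts, so it is empty. Comparing $u$ with the empty input shows that each spike of $Fu$ lies within $R$ of an input spike. In particular finite inputs have finite outputs.

If two finite inputs are $\delta$-close, partners give injections between their outputs in both directions. The inputs with prescribed spike counts $k=\langle k_1,\dots,k_n\rangle$ form a convex set when they are described by their sorted spike times. Any two of them are therefore joined by a finite chain of $\delta$-close inputs. Hence $|Fu|$ is a function $N(k)$ of the counts alone.

Next let $u=v\cup v'$ be finite, where all spikes of $v'$ come more than $2R+2\Gamma$ after all spikes of $v$. On the $R$-neighborhood of any spike of $Fu$, the input $u$ agrees with $v$ or with $v'$. This gives $|Fu|\le|Fv|+|Fv'|$. In the other direction, the spikes of $Fv$ and of $Fv'$ have partners in $Fu$. These lie within $R+\Gamma$ of $v$ and of $v'$ respectively, so they are all distinct. Thus $N$ is additive, which proves (a).

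For (c), let $t\in Fu$ and $v=u\cap[t-R,t+R]$. Then $t$ has a partner in $Fv$. By (a), $v$ contains a spike on a line with positive gain.

For (b), let $I=[\alpha,\beta]$ and $v=u\cap I$. Let $I'=[\alpha+R+\Gamma,\beta-R-\Gamma]$, which may be empty. Partners give
$$|Fu\cap I'|\le|Fv|,\qquad |Fv\cap I'|\le|Fu\cap I| .$$
Since $Fv\subseteq[\alpha-R,\beta+R]$, both $Fv$ and $Fu\cap I$ have a bounded number of spikes outside $I'$. Now (b) follows from (a), applied to $v$. Applying (b) to $u_i=\Delta_i\mathbb Z$ on long intervals yields (2).

For the converse we define the *phase* $\theta_w:\mathbb R\to\mathbb R/\mathbb Z$ of a train $w\in U_\Delta$ by
$$\theta_w(t)=\begin{cases}(t-s)/\Delta,&\text{if }s<t<s+\Delta\text{ for some }s\in w,\\0,&\text{otherwise.}\end{cases}\tag{3}$$
It is jointly continuous in $w$ and $t$, because $e^{2\pi\mathrm i\theta_w(t)}-1$ is a sum over $s\in w$ of translates of one continuous function with compact support. Its continuous lifts to $\mathbb R$ are piecewise linear with slopes 0 and $1/\Delta$. They rise by 1 for each spike.

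Put $\theta=\sum_id_i\theta_{u_i}$ and $Fu=\{t:\theta(t)=1/2\}$. A lift of $\theta$ is nondecreasing, and by (2) its slope is at most $1/\Gamma$. It is strictly increasing near every point where $\theta\ne0$. Hence it takes each half-integer value at most once, and $Fu\in U_\Gamma$. If inputs converge, suitable lifts converge locally uniformly, and so their crossing times converge. Thus $F$ is continuous. It is also causal and time invariant, so it has fading memory by Lemma 2.3. Its gains are the $d_i$. $\square$

The filter constructed at the end of this proof is an integrate-and-fire neuron without leak. It is driven by rectangular current pulses whose charges are integer multiples of its threshold.

For analog input the same argument leaves no possibilities at all. Let $U$ be the class of functions $\mathbb R\to[-K,K]$ with Lipschitz constant at most $K'$, where $K,K'>0$. Fading memory of a filter $G$ on $U^n$, as defined in [1], implies that $(Gu)(0)$ is continuous under locally uniform convergence of $u$.

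**Theorem 2.4** *Let $F:U^n\to U_\Gamma$ be time invariant, and let $h$ be a short kernel. If $F^h$ has uniform distance less than $1/2$ from some time invariant fading memory filter, then $Fu=\emptyset$ for all $u$.*

**Proof of Theorem 2.4:** The space $U^n$ is compact under locally uniform convergence. Partners therefore exist as before, where "$\delta$-close" now refers to the supremum norm. Time invariance gives $F0=\emptyset$. If $u$ has compact support, then $|F(\lambda u)|$ is finite and locally constant in $\lambda\in[0,1]$, so $Fu=\emptyset$. An arbitrary $u$ agrees on $[t-R,t+R]$ with some $v\in U^n$ of compact support. A spike $t\in Fu$ would have a partner in $Fv$, which is impossible. $\square$

**Remark 2.5** Integer gains do not depend on the possibility of silence. Restrict the inputs to trains that are unbounded in both directions and have all interspike intervals in $[\Delta_i,L_i]$, with $L_i<\infty$. Every continuous time invariant $F$ on this domain still satisfies (b), with integers $d_i$ that may now be negative.

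To see this, consider the arrays $s=(s_{i,k})_{i\le n,\,k\in\mathbb Z}$ with $\Delta_i\le s_{i,k+1}-s_{i,k}\le L_i$, in the product topology. They form a convex set, so the output phase at time 0 lifts to a continuous real function $\Theta(s)$. Replacing $s_{i,k}$ by $s_{i,k+1}$ for one $i$ and all $k$ leaves the input unchanged. It therefore lowers $\Theta$ by a constant integer $d_i$. Moreover $\Theta$ is bounded on the compact set where all $s_{i,0}\in[-L_i,0]$. If $k_i(t)$ is the largest $k$ with $s_{i,k}\le t$, it follows that
$$\Theta(s-t)=\sum_id_ik_i(t)+O(1).$$
The left side is a lift of the output phase as a function of $t$, and this proves (b). An example with gains $1,-1$ is $Fu=\{t:\theta_{u_1}(t)-\theta_{u_2}(t)=1/2\}$, where $\Gamma\le\Delta_1=L_1<\Delta_2$.

## 3 Real-Time Multiplexing without a Clock

Theorem 2.1 fixes the number of output spikes but leaves much freedom in their timing. We now determine how much of the input this freedom can preserve.

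**Definition:** A *code* is a map $F=\langle F_1,\dots,F_m\rangle:X\to U_{\Gamma_1}\times\dots\times U_{\Gamma_m}$ whose components are time invariant spike filters with fading memory. We refer to the $m$ outputs as *axons*. A code

- is *lossless* if it is injective;
- has *latency* $T$ if $Fu\cap(-\infty,t+T)$ determines $u\cap(-\infty,t)$ for all $t$;
- is *stable* if there are $\eta_0,A>0$ such that $u,v$ are $A\eta$-close whenever $Fu,Fv$ are $\eta$-close and $\eta\le\eta_0$.

A code with finite latency is lossless. For a stable code, a small jitter of all transmitted spikes causes only a proportional uncertainty about the input spike times.

**Theorem 3.1** *Let $n\ge2$ and $\Delta_1\le\dots\le\Delta_n$. There exists a lossless code $X\to U_\Gamma$ if and only if*
$$\frac1{\Delta_1}+\frac2{\Delta_2}+\dots+\frac2{\Delta_n}<\frac1\Gamma.\tag{4}$$
*In that case there exists a stable code with finite latency.*

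**Theorem 3.2** *Consider codes $U_\Delta^n\to U_{\Gamma_1}\times\dots\times U_{\Gamma_m}$, and set $p_j=\lfloor\Delta/(2\Gamma_j)+1/2\rfloor$.*

*(i) If $n>\sum_jp_j$, then every code gives the same output for two different inputs. These can be chosen so that together they have at most one spike on each line.*

*(ii) If $n\le\sum_jp_j$ and none of the ratios $\Delta/\Gamma_j$ is an odd integer $\ge3$, then there exists a stable code with finite latency.*

**Remark 3.3** Part (i) does not follow from counting spikes. Take two axons with $\Delta/\Gamma=4.5$. Condition (2) allows each of them to carry one line with single spikes and one line with doublets. It still leaves room to signal a fifth line by one spike on each axon. Nevertheless the capacity is four.

**Proof of Theorem 3.1:** *Necessity.* Let $F$ be lossless, with gains $d_i$. If $d_i=0$, a single spike on line $i$ has the same output as the empty input. If $d_i=d_j=1$ with $i\ne j$, single spikes on these two lines each produce one output spike, and a shift of one input makes the outputs equal. So all gains are positive and at most one equals 1. The left side of (4) is therefore at most $\sum_id_i/\Delta_i$. By (2), it remains to exclude the case $\sum_id_i/\Delta_i=1/\Gamma$.

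Assume this equality, and consider the inputs with $u_i=\alpha_i+\Delta_i\mathbb Z$. They form an $n$-dimensional torus. By Theorem 2.1(b), every compact interval of length $\ell$ contains at least $\ell/\Gamma-C'$ spikes of $Fu$, for some constant $C'$. Thus $Fu$ is a two-sided sequence $(t_k)_{k\in\mathbb Z}$, and the nonnegative numbers $t_{k+1}-t_k-\Gamma$ have a finite sum. In particular they tend to 0.

By simultaneous Diophantine approximation there are times $T_r\to\infty$ with $u^{T_r}\to u$. Then $(Fu)^{T_r}\to Fu$, so all gaps of $Fu$ equal $\Gamma$. Hence $F$ maps the torus continuously and injectively into the circle of trains $\beta+\Gamma\mathbb Z$. This is impossible for $n\ge2$.

*Sufficiency.* We first treat two lines with $1/\Delta_1+2/\Delta_2<1/\Gamma$, without assuming $\Delta_1\le\Delta_2$. For $L>0$ put
$$B=\frac{\Gamma}{1-e^{-\Delta_1/L}}+\frac{2\Gamma}{1-e^{-\Delta_2/L}} .$$
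As $L\to\infty$, the ratio $B/L$ tends to $\Gamma(1/\Delta_1+2/\Delta_2)<1$. Fix $L$ with $B<L$.

Given an input $u$, list each spike of $u_1$ once and each spike of $u_2$ twice in a nondecreasing sequence $(s_k)$. The index $k$ ranges over an interval of integers. Define
$$a_k=\Gamma\sum_{j\le k}e^{-(s_k-s_j)/L},\qquad t_k=s_k+a_k,\qquad Eu=\{t_k\}.\tag{5}$$
Thus each entry of the list is delayed by the current value of a leaky integrator that is driven by the list itself. Summing two geometric series gives $\Gamma\le a_k\le B$.

With $g=s_{k+1}-s_k\ge0$ we have $a_{k+1}=\Gamma+a_ke^{-g/L}$. Therefore
$$t_{k+1}-t_k=\Gamma+g-a_k(1-e^{-g/L})\ \ge\ \Gamma+(1-B/L)g\ \ge\ \Gamma,$$
and $Eu\in U_\Gamma$.

**Lemma 3.4** *The map $E$ is a code.*

The proof is given in the Appendix. The main point is that the delays can be undone, although each of them depends on the whole unknown past.

**Lemma 3.5** *Let $(s_k)$ and $(s_k')$ be the lists of two inputs, with output times $t_k$ and $t_k'$. Let $J$ be an initial segment of both index sets, and let $\eta\ge0$. If $|t_k-t_k'|\le\eta$ for all $k\in J$, then*
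$$|s_k-s_k'|\le\frac{L+B}{L-B}\,\eta\qquad\text{for all }k\in J .$$

**Proof of Lemma 3.5:** Let $\psi(a)=a-L\log a$. On $(0,B]$ we have $\psi'(a)\le-(L-B)/B<0$. Put
$$x_k=L\log\Big(\Gamma\sum_{j\le k}e^{s_j/L}\Big)=s_k+L\log a_k .$$
Unless $k$ is the first index, we also have $x_{k-1}=s_k+L\log(a_k-\Gamma)$. Hence
$$t_k-x_k=\psi(a_k),\qquad t_k-\Gamma-x_{k-1}=\psi(a_k-\Gamma).$$
Write $\tau_k=t_k-t_k'$ and $\xi_k=x_k-x_k'$. Subtracting the corresponding identities for the second list gives
$$\tau_k-\xi_k=\psi(a_k)-\psi(a_k'),\qquad \tau_k-\xi_{k-1}=\psi(a_k-\Gamma)-\psi(a_k'-\Gamma).\tag{6}$$

If $a_k=a_k'$, then $\xi_k=\tau_k$. This covers a first index, where $a_k=a_k'=\Gamma$. Otherwise Cauchy's mean value theorem gives $\tau_k-\xi_k=r_k(\tau_k-\xi_{k-1})$, where for some $a\in(\Gamma,B]$
$$r_k=\frac{\psi'(a)}{\psi'(a-\Gamma)}=\frac{L-a}{L-a+\Gamma}\cdot\frac{a-\Gamma}{a}\in\Big[0,\,1-\frac\Gamma B\Big].$$
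In this case $\xi_k=(1-r_k)\tau_k+r_k\xi_{k-1}$.

The number $S=\sup_{k\in J}|\xi_k|$ is finite by the first identity in (6), since $\psi$ is bounded on $[\Gamma,B]$. If $S>\eta$, the two cases together give $S\le\eta+(1-\Gamma/B)(S-\eta)<S$. So $S\le\eta$.

Now (6) yields $|\psi(a_k)-\psi(a_k')|\le2\eta$, and hence $|a_k-a_k'|\le2\eta B/(L-B)$. The claim follows from $s_k=t_k-a_k$. $\square$

Suppose that $Eu$ and $Eu'$ agree before time $t+B$. Number their common spikes in the same way and apply Lemma 3.5 with $\eta=0$. Since no delay exceeds $B$, the two lists agree before time $t$. A time occurs in the list once if it belongs to $u_1$ only, twice if it belongs to $u_2$ only, and three times if it belongs to both. Hence $E$ has latency $B$.

For stability, suppose that $Eu$ and $Eu'$ are $\eta$-close, and put $\eta'=\eta(L+B)/(L-B)$. Let $\eta$ be so small that $2\eta<\Gamma$ and $4\eta'<\min(\Delta_1,\Delta_2)$. The bijection between the outputs is then increasing, so Lemma 3.5 gives $|s_k-s_k'|\le\eta'$ for all $k$.

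Sort the spikes of the four trains $u_1,u_2,u_1',u_2'$ into one sequence, and cut it into clusters at all gaps larger than $\eta'$. No cluster contains two spikes of the same train. Indeed, such a pair with the fewest entries between them would have at most three entries between them, and hence distance at most $4\eta'$. Every cluster therefore has diameter at most $3\eta'$.

Let $c_1,c_2,c_1',c_2'\in\{0,1\}$ count the spikes of the four trains in one cluster. Since $s_k$ and $s_k'$ always lie in the same cluster, $c_1+2c_2=c_1'+2c_2'$. Thus $c_1=c_1'$ and $c_2=c_2'$. This shows that $u$ and $u'$ are $3\eta'$-close.

For general $n$, condition (4) allows us to choose positive numbers $\gamma_1=\Delta_1,\gamma_2,\dots,\gamma_n=\Gamma$ with
$$\frac1{\gamma_{i-1}}+\frac2{\Delta_i}<\frac1{\gamma_i}\qquad(2\le i\le n).$$
Set $w_1=u_1$, and let $w_i\in U_{\gamma_i}$ be the output of the two-line code for $\langle w_{i-1},u_i\rangle$. Time invariance, continuity, causality, finite latency and stability are all preserved by these compositions. Hence $u\mapsto w_n$ is the required code. $\square$

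**Proof of Theorem 3.2:** For (ii), distribute the lines so that axon $j$ receives at most $p_j$ of them. We have $2p_j-1\le\Delta/\Gamma_j$, and by assumption the inequality is strict if $p_j\ge2$. An axon that receives no line stays silent, and an axon that receives one line copies it. Every other axon uses Theorem 3.1.

For (i), let $d_{ji}$ be the gain of $F_j$ on line $i$. By (2),
$$\sum_id_{ji}\le\lfloor\Delta/\Gamma_j\rfloor\le2p_j .$$
We first show that a tree is hidden in this matrix.

**Lemma 3.6** *There is a tree whose vertices form a nonempty set $V$ of input lines, and whose edges are assigned to distinct axons, with the following property. For $i\in V$ we have $d_{ji}=1$ if axon $j$ is assigned to an edge at $i$, and $d_{ji}=0$ otherwise.*

**Proof of Lemma 3.6:** Give axon $j$ exactly $d_{ji}$ tokens with label $i$, for each $i$. A *pairing* partitions the tokens of each axon into blocks of size one or two. It defines a multigraph on $\{1,\dots,n\}$. A block with two different labels is an edge between these labels, and every other block is a loop at its label.

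Some pairing has at most $\sum_jp_j<n$ blocks. One component of its graph then has fewer edges than vertices, and is therefore a tree. Among all pairings and all components that are trees, choose one whose vertex set $V$ is smallest.

Suppose that two edges of this tree come from the same axon. Deleting them leaves three subtrees $V_1,V_2,V_3$. We may write the two edges as $\{a,b\}$ and $\{b',c\}$, with $a\in V_1$, $b,b'\in V_2$ and $c\in V_3$. Pair the four tokens as $\{a,c\}$ and $\{b,b'\}$ instead. Then $V_1\cup V_3$ is a component of the new graph. It is a tree and is smaller than $V$, a contradiction.

So the edges come from distinct axons. Every token with a label in $V$ lies in one of these edges, which gives the stated values of $d_{ji}$. $\square$

If $V$ consists of one line, a single spike on this line has the same output as the empty input. Otherwise let $V^+,V^-$ be the two color classes of the tree. For $s\in\mathbb R^V$, let $u^\pm(s)$ be the input that has one spike at time $s_i$ on each line $i\in V^\pm$, and no other spikes.

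By Theorem 2.1(a), an axon that is not assigned to an edge is silent for both inputs. The axon $j$ of an edge $e=\{i,i'\}$, with $i\in V^+$ and $i'\in V^-$, fires exactly once for each of them:
$$F_ju^+(s)=\{s_i+\alpha_e(s)\},\qquad F_ju^-(s)=\{s_{i'}+\beta_e(s)\}.$$
The functions $\alpha_e,\beta_e$ are continuous by Lemma 2.3. By Theorem 2.1(c), their absolute values are bounded by some constant $R$.

Fix one coordinate of $s$ to be 0. Since the graph is a tree, the differences $z_e=s_i-s_{i'}$ are linear coordinates for the remaining choices of $s$. The map
$$z\mapsto\big(\beta_e(s(z))-\alpha_e(s(z))\big)_e$$
sends the cube $[-2R,2R]^{|V|-1}$ continuously into itself. By Brouwer's theorem it has a fixed point. There $s_i+\alpha_e=s_{i'}+\beta_e$ for every edge $e$, so $Fu^+(s)=Fu^-(s)$. $\square$

These theorems tell us how narrow a layer of spike filters with fading memory can be if the computation behind it is to remain universal. A code that is not lossless already prevents the approximation of some postsynaptic potential of one input line. In the other direction we have the following result, which is proved in the Appendix.

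**Corollary 3.7** *Let $F:U_\Delta^n\to U_\Gamma^m$ be a code with latency $T$, and let $\mathcal B,\mathcal F$ satisfy the assumptions of [1, Theorem 4.1] on $U_\Gamma^m$. Let $G$ be a time invariant filter on $U_\Delta^n$ with fading memory on spike trains, whose outputs are continuous functions of time. Then for each $\varepsilon>0$ some LSM $M$ built from $\mathcal B$ and $\mathcal F$ satisfies*
$$|(M(Fu))(t+T)-(Gu)(t)|<\varepsilon\qquad\text{for all }u,t .$$

## 4 Real-Time Multiplexing with a Clock

The necessity proof in section 3 used that the response to a spike can be moved to any time by moving that spike. This is no longer true if a time reference is available.

A *clocked code* with period $P>0$ is a causal and continuous map $F:X\to U_{\Gamma_1}\times\dots\times U_{\Gamma_m}$ that satisfies $F(u^P)=(Fu)^P$. Losslessness and latency are defined as before. For these codes the count of free parameters gives the correct threshold.

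**Theorem 4.1** *Set $\sigma=\sum_j1/\Gamma_j-\sum_i1/\Delta_i$. If $\sigma>0$, then for every $P\ge(3n+m)/\sigma$ there is a clocked code with period $P$ and latency $2P+\max_i\Delta_i$. If $\sigma<0$, then no clocked code of any period is lossless.*

**Proof of Theorem 4.1:** Let $\sigma>0$. For line $i$, divide each block $[kP,(k+1)P]$ into $\lfloor P/\Delta_i\rfloor+1$ equal intervals. Their length is less than $\Delta_i$. Record the increase of a lift of the phase $\theta_{u_i}$ from (3) over each of these intervals. Record also the two numbers
$$\tfrac12\big(1+\cos2\pi\theta_{u_i}(kP)\big),\qquad\tfrac12\big(1+\sin2\pi\theta_{u_i}(kP)\big).$$
This gives at most $\sum_i(P/\Delta_i+3)$ numbers per block. They lie in $[0,1]$, depend continuously on $u$, and are determined by the input before time $(k+1)P$.

The recorded numbers determine $\theta_{u_i}$ at all division points of the block. A nonzero phase reveals the time of the preceding spike. Every spike $s\in u_i$ is revealed in this way, because $(s,s+\Delta_i)$ contains a division point.

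We send these numbers during the next block by pulse-position modulation. On axon $j$, divide the block into $N_j=\lceil P/\Gamma_j\rceil-1$ equal slots. An axon with $N_j=0$ stays silent. To send $y\in[0,1]$, emit one spike at distance $y(P/N_j-\Gamma_j)$ from the start of a slot. Since $P/N_j>\Gamma_j$, this spike determines $y$, and successive spikes are at least $\Gamma_j$ apart. There are enough slots, because
$$\sum_jN_j\ge\sum_j\frac P{\Gamma_j}-m\ge\sum_i\frac P{\Delta_i}+3n .$$
Unused slots carry the number 0. The resulting map is a clocked code with the stated latency.

Now let $F$ be any lossless clocked code, and let $Q$ be a large multiple of its period. Put $k_i=\lceil Q/\Delta_i\rceil-1$, and consider the input $u$ with $u_i=(Q/k_i)\mathbb Z$. All gaps of $u_i$ exceed $\Delta_i$. The small $Q$-periodic perturbations of $u$ are therefore parametrized by an open subset of $\mathbb R^{k_1+\dots+k_n}$, and their outputs are $Q$-periodic.

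Choose a time $t_0$ at which $Fu$ has no spike. For all sufficiently small perturbations, axon $j$ has the same number $l_j\le Q/\Gamma_j$ of spikes in $[t_0,t_0+Q]$. Their times vary continuously and determine the whole output. We obtain a continuous injection of a nonempty open subset of $\mathbb R^{\sum k_i}$ into $\mathbb R^{\sum l_j}$. Invariance of domain gives
$$\sum_i\Big(\frac Q{\Delta_i}-1\Big)\le\sum_ik_i\le\sum_jl_j\le\sum_j\frac Q{\Gamma_j}.$$
Letting $Q\to\infty$ shows that $\sigma\ge0$. $\square$

## 5 Conclusions

Fading memory is a mild condition on filters with analog output, and a strong one on filters with spike output. A deterministic time invariant neuron that satisfies it for all refractory inputs has a firing rate that is a fixed nonnegative integer combination of its input rates. Every nonlinear aspect of its computation must be expressed in the timing of its spikes. This explains why some further ingredient, such as the averaging invoked in [1], is needed before neurons that detect coincidences or veto spikes can be treated as fading memory filters.

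Timing is nevertheless sufficient for lossless transmission. On one axon, single spikes, doublets and the activity-dependent delay (5) succeed whenever any code does. By Corollary 3.7, a liquid state machine behind such a code can approximate, with a fixed latency, every time invariant fading memory filter of the original trains whose output is continuous in time. When $\Delta/\Gamma$ is large, a shared clock roughly doubles the number of trains that an axon can carry. This suggests one benefit that a common rhythm could have for a population of neurons.

Our codes are mathematical filters, and we do not claim that biological neurons implement them. The stability that we have proved concerns small jitter, not lost spikes. Its constants deteriorate as $n$ grows and as (4) approaches equality.

Three cases of the capacity problem remain open: several axons when some ratio $\Delta/\Gamma_j$ is exactly an odd integer $\ge3$, several axons with unequal input refractory periods, and the boundary case $\sigma=0$ of Theorem 4.1.

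## 6 Appendix

**Proof of Lemma 2.3:** Let $F$ be continuous and causal, and let $h$ be a response kernel. The value $(F^hu)(0)$ involves only output spikes before time 0. It is therefore unchanged if $u$ is replaced by $u\cap(-\infty,0]$. Entrywise convergence of histories implies local convergence of these truncated inputs. Hence $(F^hu)(0)$ is a continuous function of the history.

Conversely, let $F$ have fading memory. The values $(F^hu)(t')$, for all response kernels $h$, determine $Fu\cap(-\infty,t')$, and they depend only on $u\cap(-\infty,t']$. Letting $t'$ increase to $t$ shows that $F$ is causal.

Now let $u^{(r)}\to u$, and let $f$ be continuous with compact support. Choose a time $t$ to the right of the support of $f$ that is not a spike time of $u$. Then $h(x)=f(t-x)$ is a response kernel, and the histories of $(u^{(r)})^t$ converge to that of $u^t$. Therefore
$$\sum_{s\in Fu^{(r)}}f(s)=(F^hu^{(r)})(t)\longrightarrow(F^hu)(t)=\sum_{s\in Fu}f(s).\qquad\square$$

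**Proof of Lemma 3.4:** Time invariance is clear from (5). The map $E$ is causal because $t_k>s_k$ and $t_k$ depends only on the entries $s_j$ with $j\le k$. By Lemma 2.3 it remains to prove continuity.

Let $u^{(r)}\to u$, and let $f$ be continuous with support in $[-T,T]$. Only entries $s_k\in[-T-B,T]$ contribute to $\sum_kf(t_k)$, and their number is bounded independently of the input. Choose $T'>T+B$ such that $\pm T'$ are not spike times of $u$. For any input, deleting all spikes outside $[-T',T']$ changes the delays of these entries by at most $Be^{-(T'-T-B)/L}$. The effect on $\sum_kf(t_k)$ therefore tends to 0 as $T'\to\infty$, uniformly in the input.

For fixed $T'$, the lists of $u^{(r)}\cap[-T',T']$ eventually have the same length as the list of $u\cap[-T',T']$, and they converge to it entry by entry. The times (5) are continuous functions of a finite list. Hence $Eu^{(r)}\to Eu$. $\square$

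**Proof of Corollary 3.7:** Put $g(u)=(Gu)(0)$. Since $g(u)=\lim_{t\uparrow0}(Gu)(t)$, this value depends only on $u\cap(-\infty,0)$. If $u^{(r)}\to u$ locally, every subsequence has a further subsequence whose histories converge. The limit is the history of an input that agrees with $u$ before time 0. Thus $g$ is continuous in the local topology.

Let $h_1,h_2,\dots$ enumerate the piecewise linear response kernels whose corners have rational coordinates. For $w\in U_\Gamma^m$ let $\Phi(w)\in\mathbb R^{\mathbb N}$ list the numbers $\sum_{s\in w_j}h_l(-s)$, for all $j$ and $l$. The map $\Phi$ is continuous in the local topology, it is a continuous function of the history, and it determines $w\cap(-\infty,0)$.

Since $F$ has latency $T$, there is a function $\gamma$ with $g(u)=\gamma(\Phi((Fu)^T))$. The map $u\mapsto\Phi((Fu)^T)$ is continuous on a compact space, so it is a quotient map onto its compact image. Hence $\gamma$ is continuous on that image, and by Tietze's theorem it extends continuously to $\mathbb R^{\mathbb N}$.

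The filter $(G'w)(t)=\gamma(\Phi(w^t))$ on $U_\Gamma^m$ is time invariant and has fading memory on spike trains. It satisfies $(G'(Fu))(t+T)=(Gu)(t)$. The claim follows by applying [1, Theorem 4.1] to $G'$. $\square$
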